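# Exact facet conditions for mixed *n*-step MIR inequalities and the convex hull of the 2-mixing set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanjeevi and Kianfar introduced the type I and type II mixed $n$-step MIR inequalities for the $n$-mixing set and gave sufficient conditions for them to be valid and facet-defining. For every $n$, under their assumption of nonzero remainders, we give necessary and sufficient conditions and determine the dimension of the type II face. For $n=2$ we then describe the whole convex hull. For $m$ rows and arbitrary rational data, we construct in polynomial time an extended formulation of size $O(m^3\log(2\min\{\alpha_1,\alpha_2\}))$, where $\alpha_1,\alpha_2$ are the coefficients scaled to coprime integers. Neither divisibility nor the $n$-step MIR conditions are needed. The restriction to $n\le2$ is necessary: for every fixed $n\ge3$, linear optimization is NP-hard and extended formulations can require $2^{\Omega(m/\log m)}$ inequalities, even under the $n$-step MIR conditions.

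*Keywords:* Mixing; Mixed $n$-step MIR; Convex hull; Extended formulation; Euclidean algorithm

## 1. Introduction

Mixing turns rounding inequalities for single constraints into cuts that involve several constraints. A basic model for this operation is the *$n$-mixing set*

$$
Q^{m,n}=\Big\{(y^1,\dots,y^m,v)\in(\mathbb Z\times\mathbb Z_+^{n-1})^m\times\mathbb R_+:\ \sum_{j=1}^n\alpha_jy^i_j+v\ge\beta_i,\ i=1,\dots,m\Big\},
$$

where $\alpha_j>0$ and $\beta_i\in\mathbb R$. Günlük and Pochet [1] described $conv(Q^{m,1})$. Sanjeevi and Kianfar [2] introduced the general set, which arises in lot-sizing and facility location with several capacity modules. By mixing the $n$-step MIR inequalities of Kianfar and Fathi [3], they obtained two families of inequalities. Under the $n$-step MIR conditions, type I defines a facet. Type II defines a face of dimension at least $n(m-1)$, and a facet under two further conditions.

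Bansal and Kianfar extended these families to the $n$-step cycle inequalities for a set with an additional continuous variable in each row [4], and then to general coefficients and bounded integer variables [5]. These papers identify and separate families of facets. Complete descriptions are known for related sets with *one* integer variable per row: for two divisible coefficients [6], two arbitrary coefficients [7], a divisible chain of coefficients [8–10], and, under assumptions on the data, a binary multi-capacity variant [11]. With one integer variable per row and arbitrarily many unrelated coefficients, optimization is NP-hard [12]. For *two* integer variables and a continuous variable, Agra and Constantino [13] described the hull of a single row. To our knowledge, neither a polynomial-size description of $conv(Q^{m,2})$ nor the complexity of optimizing over $Q^{m,n}$ for fixed $n\ge2$ was known.

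In this paper, we first make the theorems of [2] exact. Assuming nonzero remainders, as in [2], we characterize when each inequality is valid and compute the dimension of its face (Section 3).

Our main result passes from families of facets to the entire convex hull. For arbitrary rational data we construct a polynomial-size extended formulation of $conv(Q^{m,2})$. Hence optimization, and separation over all valid inequalities, take polynomial time (Section 4). Listing the possible values of $v$ cannot give such a formulation, because the vertices may have $2^m$ distinct values of $v$. We use instead the Euclidean algorithm and the tilings behind the three-gap theorem [14]. The passage from a dynamic program to a flow formulation is standard [15], and was used for divisible mixing sets in [10]. The new steps are a polynomial bound on the number of joint states of the rows, and a representation of each row that requires no additional states.

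Finally, we show that for every fixed $n\ge3$ optimization is NP-hard and polynomial-size extended formulations do not exist in general, even under the $n$-step MIR conditions (Section 5). The idea of storing a hard instance in a continued fraction appears in the work of Nguyen and Pak [16] on a different problem.

Section 2 recalls the results of [2].

## 2. Necessary background

Put $\beta_i^{(0)}=\beta_i$ and $\beta_i^{(j)}=\beta_i^{(j-1)}-\alpha_j\lfloor\beta_i^{(j-1)}/\alpha_j\rfloor$, and write

$$
\tau^i_j=\big\lceil\beta_i^{(j-1)}/\alpha_j\big\rceil,\qquad \gamma_i=\beta_i^{(n)},\qquad
\phi^i(y^i)=\prod_{l=1}^n\tau^i_l-\sum_{j=1}^n\Big(\prod_{l=j+1}^n\tau^i_l\Big)y^i_j .
$$

Row $i$ has *nonzero remainders* if $\gamma_i>0$, that is, if no $\beta_i^{(j-1)}/\alpha_j$ is an integer. It satisfies the *$n$-step MIR conditions* if

$$
\tau^i_j\alpha_j\le\alpha_{j-1},\qquad j=2,\dots,n. \tag{1}
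$$

Let $K=\{1,\dots,k\}$ be a set of rows with nonzero remainders, ordered by $\gamma_i$, and let $\gamma_0=0$. The type I and type II inequalities are

$$
v\ge\sum_{i=1}^k(\gamma_i-\gamma_{i-1})\phi^i(y^i), \tag{2}
$$

$$
v\ge\sum_{i=1}^k(\gamma_i-\gamma_{i-1})\phi^i(y^i)+(\alpha_n-\gamma_k)(\phi^1(y^1)-1). \tag{3}
$$

Deleting a row with $\gamma_i=\gamma_{i-1}$ from $K$ changes neither inequality. We therefore assume $0<\gamma_1<\dots<\gamma_k<\alpha_n$.

The set $conv(Q^{m,n})$ has dimension $mn+1$. Theorems 2, 7 and 11 of [2] state the following when (1) holds for all $i\in K$. Both inequalities are valid, (2) defines a facet, and (3) defines a face of dimension at least $n(m-1)$. The latter face is a facet if also

$$
\tau^1_j\ge2\quad\text{and}\quad\alpha_{j-1}-\tau^1_j\alpha_j\le\gamma_k-\gamma_1,\qquad j=2,\dots,n. \tag{4}
$$

An *extended formulation* of a polyhedron is a linear system whose solution set maps affinely onto it. Passing to a face or to an affine image does not increase the number of inequalities needed.

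## 3. Exact facet conditions for mixed *n*-step MIR inequalities

In this section, we replace (1) and (4) by necessary and sufficient conditions.

**Definition 1.** For $i\in K$ and $1\le j\le n$, let $l_i(j)$ be the largest $l\le j$ such that $l=1$ or $\tau^i_l\ge2$. Define

$$
\varepsilon^i_j=\alpha_{l_i(j)}-\tau^i_{j+1}\alpha_{j+1}\quad(j<n),\qquad \varepsilon^i_n=\alpha_{l_i(n)}-\alpha_n .
$$

Note that $\varepsilon^i_n$ equals $0$ or $\varepsilon^i_{n-1}$. Below, $e_j$ denotes the $j$th unit vector.

**Lemma 2.** *For each $i\in K$ there is an affine bijection $y^i\mapsto x^i$ of $\mathbb R^n$ with the following properties.*

(a) *$x^i_n=\phi^i(y^i)-1$, and row $i$ reads $v\ge\gamma_i+\alpha_nx^i_n+\sum_{j=1}^n\varepsilon^i_jx^i_j$.*

(b) *If $y^i\in\mathbb Z\times\mathbb Z_+^{n-1}$ and $x^i_n\ge0$, then $x^i\ge0$.*

(c) *Each of $x^i=0,e_1,\dots,e_n$ corresponds to a point of $\mathbb Z\times\mathbb Z_+^{n-1}$.*

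(d) *There are $n$ affinely independent points $y^i\in\mathbb Z\times\mathbb Z_+^{n-1}$ with $\phi^i(y^i)=0$ and $\alpha\cdot y^i\ge\beta_i$. One of them is $\lceil\beta_i/\alpha_1\rceil e_1$.*

**Proof.** See Appendix. □

**Theorem 3.** *Let $0<\gamma_1<\dots<\gamma_k$. The following are equivalent:*

(i) *$\varepsilon^i_j\ge0$ for all $i\in K$ and all $j$;*

(ii) *inequality (2) is valid for $Q^{m,n}$;*

(iii) *inequality (2) defines a facet of $conv(Q^{m,n})$;*

(iv) *inequality (3) is valid for $Q^{m,n}$.*

*When they hold, the face defined by (3) has dimension exactly $mn-|B|$, where $B\subseteq\{1,\dots,n\}$ is given as follows. An index $j<n$ belongs to $B$ if and only if $\varepsilon^1_j>\gamma_k-\gamma_1$. The index $n$ belongs to $B$ unless some $p\in K$ satisfies $\gamma_i+\varepsilon^i_n\le\gamma_p$ for all $i\le p$.*

**Proof.** For $p=0,\dots,k$, let $S^p$ be the point with $v=\gamma_p$, with $x^i=0$ for $i\le p$, and with $y^i=\lceil\beta_i/\alpha_1\rceil e_1$ for $i>p$. By Lemma 2 it is feasible and tight for (2). If $p\ge1$, it is also tight for (3).

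Suppose (i) fails. Then $\varepsilon^i_j<0$ for some $i\in K$ and $j<n$. In $S^i$, replace $x^i$ by $e_j$ and lower $v$ to $\max\{\gamma_{i-1},\gamma_i+\varepsilon^i_j\}<\gamma_i$. The point stays feasible, and the right-hand sides of (2) and (3) do not change. So both inequalities are violated.

Assume (i) from now on. Validity follows from the mixing argument of [1,2], which we give in a form that identifies the tight points. Every feasible point satisfies

$$v\ge\gamma_i+\alpha_nx^i_n,\qquad i\in K.$$

This follows from Lemma 2(a,b) if $x^i_n\ge0$, and from $v\ge0$ if $x^i_n\le-1$. Choose $t\in\mathbb Z$ and $p\in K$ to maximize $\alpha_nt+\gamma_p$ subject to $\alpha_nt+\gamma_p\le v$. Then $x^i_n\le t$ for $i\le p$, and $x^i_n\le t-1$ for $p<i\le k$. Also, either $t\ge0$ or $(t,p)=(-1,k)$. The right-hand side of (2) is thus at most $\gamma_kt+\gamma_p\le v$, and that of (3) is at most $\alpha_nt+\gamma_p\le v$. Equality in (3) requires

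$$
v=\alpha_nt+\gamma_p,\qquad t\ge0,\qquad x^i_n=t\quad(i\le p). \tag{5}
$$

On either face $v$ is an affine function of $y$, so we compute dimensions in $y$-space. Consider (2). If $i\notin K$, adding any unit vector to $y^i$ in $S^0$ gives a tight point. If $i\in K$, replacing $y^i$ in $S^0$ by the points of Lemma 2(d) gives $n-1$ independent directions in block $i$ along which $\phi^i$ is constant. The difference $S^i-S^{i-1}$ gives one more direction in that block, along which $\phi^i$ changes. The face therefore has dimension $mn$. This proves the equivalences.

For (3), the same argument with $S^1$ in place of $S^0$ gives all directions in blocks $2,\dots,m$. It remains to show that the projection of the face onto $x^1$ has dimension $n-|B|$.

At a tight point, (5) and Lemma 2(a,b) give $x^i\ge0$ and

$$\sum_j\varepsilon^i_jx^i_j\le\gamma_p-\gamma_i,\qquad i\le p .$$

Since $x^1$ is integral (see the proof of Lemma 2), this forces $x^1_j=0$ for $j\in B\setminus\{n\}$. If $x^1_n=t\ge1$, it also gives $\varepsilon^i_n\le\gamma_p-\gamma_i$ for all $i\le p$, so $n\notin B$. Thus $x^1_j=0$ for all $j\in B$.

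Conversely, $S^1$ has $x^1=0$. If $j<n$ and $j\notin B$, replacing $x^1$ by $e_j$ in $S^k$ gives a tight feasible point. If $n\notin B$, take $p$ as in the statement and modify $S^k$ by setting $v=\alpha_n+\gamma_p$ and $x^i=e_n$ for $i\le p$. This point is also feasible and tight. So the projection contains $0$ and every $e_j$ with $j\notin B$. □

Conditions (1) imply (i), and together with (4) they imply $B=\emptyset$. Theorem 3 thus contains the three theorems of [2] quoted in Section 2.

**Example 1.** Let $\alpha=(8,7,4)$ and $\beta=(5,6)$. Both rows have $\tau=(1,1,2)$ and $\varepsilon=(1,0,0)$, and $(\gamma_1,\gamma_2)=(1,2)$. Conditions (1) and (4) both fail. Nevertheless, with $\phi^i=2-2y^i_1-2y^i_2-y^i_3$, Theorem 3 shows that $v\ge\phi^1+\phi^2$ and $v\ge3\phi^1+\phi^2-2$ define facets. □

## 4. The convex hull of the 2-mixing set

In this section, $n=2$ and $\alpha_1/\alpha_2$ is rational. The $\beta_i$ are arbitrary. After scaling, $\alpha_1$ and $\alpha_2$ are coprime positive integers. Since $y^i_1$ is free, adding an integer multiple of $y^i_2$ to it lets us assume $\alpha_2\le\alpha_1$, without increasing $\min\{\alpha_1,\alpha_2\}$.

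For $z\in\mathbb R^2$, call $w(z)=\alpha_1z_1+\alpha_2z_2$ its *weight* and $h(z)=z_2$ its *height*. The cone

$$C=\{z:\ w(z)\ge0,\ h(z)\ge0\}$$

is generated by $(1,0)$ and $(-\alpha_2,\alpha_1)$.

### 4.1. A single row

We run the Euclidean algorithm on vectors, starting from $f_0=(0,1)$ and $g_0=(1,0)$. At *level* $k$, let $\theta_k\le\Theta_k$ be the weights of $f_k$ and $g_k$. If they are equal, stop and put $L=k$. Otherwise let $r_k$ be the lighter vector and $t_k=\lceil\Theta_k/\theta_k\rceil-1$. Obtain $(f_{k+1},g_{k+1})$ by subtracting $t_kr_k$ from the heavier vector.

Then $\Theta_{k+1}=\theta_k$, $\theta_L=\Theta_L=1$ and $L=O(\log(2\alpha_2))$. By induction, $f_k,g_k$ is a basis of $\mathbb Z^2$ with positive weights, $h(f_k)\ge1$, $h(g_k)\le0$, and $w(g_k)h(f_k)-w(f_k)h(g_k)=\alpha_1$. Put

$$
N_k=h(f_k)-h(g_k),\qquad Y_k=\{y\in\mathbb Z^2:\ 0\le h(y)<N_k\}.
$$

The sets $Y_k$ increase with $k$, and $N_0=1$, $N_L=\alpha_1$.

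Lemma 4(a) below shows that the points of $Y_k$ have distinct weights. If $\ell,p$ are consecutive in order of weight, we call $(w(\ell),w(p)]$ a *tile* of level $k$, with *tail* $\ell$, *head* $p$ and *type* $p-\ell$. The tiles of each level partition $\mathbb R$.

**Lemma 4.** (a) *The points of $Y_k$ have distinct weights, and every tile of level $k$ has type $f_k$ or $g_k$. The type is $f_k$ if and only if the head has height at least $h(f_k)$.*

(b) *Let $k<L$. A level-$k$ tile of type $r_k$ is also a tile of level $k+1$. A tile of the other type is cut into $t_k+1$ tiles. From left to right, their types are $f_k,\dots,f_k,g_{k+1}$ if $r_k=f_k$, and $f_{k+1},g_k,\dots,g_k$ if $r_k=g_k$.*

(c) *For every $c\in\mathbb R$, the set $Z_k(c)=\{z\in\mathbb Z^2:\ |h(z)|<N_k,\ c\le w(z)\le c+\Theta_k\}$ has at most $8$ points.*

**Proof.** See Appendix. □

For $d\in\mathbb R$, let $p_k(d)$ be the head of the level-$k$ tile containing $d$. It is the lightest point of $Y_k$ of weight at least $d$. Define

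$$P(d)=conv\{y\in\mathbb Z\times\mathbb Z_+:\ w(y)\ge d\}.$$

The next lemma represents $P(d)$ by choices that can be made independently at each level.

**Lemma 5.** *For every $d\in\mathbb R$,*

$$
P(d)=p_0(d)+\sum_{k=1}^L[0,1]\,\big(p_k(d)-p_{k-1}(d)\big)+C. \tag{6}
$$

**Proof.** Write $p_k=p_k(d)$, and let $P'$ be the right-hand side. If $p_k\ne p_{k-1}$, then $p_k$ is lighter than $p_{k-1}$ and lies outside $Y_{k-1}$, so it is higher than $p_{k-1}$. Adding any subset of the differences to $p_0$ therefore gives an integer point of nonnegative height and of weight at least $w(p_L)\ge d$. As $P(d)+C=P(d)$, we obtain $P'\subseteq P(d)$.

Conversely, $P'$ is convex, contains every $p_k$, and satisfies $P'+C=P'$. Let $y\in\mathbb Z\times\mathbb Z_+$ with $w(y)\ge d$. After subtracting a nonnegative multiple of $(-\alpha_2,\alpha_1)$, we may assume $y\in Y_L$. We use induction on the least $k$ with $y\in Y_k$. If $k=0$, then $y\in p_0+\mathbb Z_+(1,0)$.

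If $k\ge1$, then $y$ is a cut point of a level-$(k-1)$ tile. Let $\ell$ be its tail. We have $y-\ell\in C$, because $h(y)\ge N_{k-1}>h(\ell)$. If $w(\ell)\ge d$, the induction hypothesis finishes the proof. Otherwise the tile contains $d$, its head is $p_{k-1}$, and $p_k$ is one of its cut points with $w(p_k)\le w(y)$. By Lemma 4(b), either $y\in p_k+\mathbb Z_+f_{k-1}\subseteq p_k+C$, or $y$ lies on the segment from $p_k$ to $p_{k-1}$. In both cases $y\in P'$. □

### 4.2. Several rows

We now follow all rows as $v$ ranges over $[0,\alpha_1)$. It is convenient to add a dummy row $0$ with $\beta_0=0$.

**Definition 6.** A level-$k$ *window* of row $i$ is an interval $\beta_i-T$, where $T$ is a level-$k$ tile. It inherits the head and type of $T$. A level-$k$ *cell* is a nonempty subset of $[0,\alpha_1)$ that is an intersection of level-$k$ windows, one for each row $0,\dots,m$.

For a cell $I=[v^-,v^+)$, let $p^i(I)$ be the head of its window in row $i$, and put

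$$s^i(I,v)=w(p^i(I))+v-\beta_i .$$

The *signature* of $I$ lists, for $i=0,\dots,m$, the type of this window and the number $s^i(I,v^-)$.

The level-$(k+1)$ cells contained in $I$ are its *children*. The *label* of a child $J$ consists of

$$\delta=\min J-\min I,\qquad u^i=p^i(J)-p^i(I)\quad(i=1,\dots,m).$$

A child is *inner* if it is contained in $[v^-+2\theta_k,\,v^+-2\theta_k)$, and *outer* otherwise.

Since $[0,\alpha_1)$ is a level-$0$ window of row $0$, the cells of each level partition $[0,\alpha_1)$. There are at most $m+1$ cells of level $0$. For $v\in I$ we have $p^i(I)=p_k(\beta_i-v)$.

The window of $I$ in row $i$ starts at $v^--s^i(I,v^-)$, and its type determines its length and how it is cut. Hence *two level-$k$ cells with the same signature have children with the same labels and signatures, and corresponding children are both inner or both outer.*

A cell can have exponentially many children. The next lemma allows us to discard the inner ones.

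**Lemma 7.** *A cell has at most $4m+6$ outer children. The label of an inner child $J$ is a convex combination of the labels of two outer children of the same cell that have the same signature as $J$.*

**Proof.** Let $I$ have level $k$ and write $\theta=\theta_k$. By Lemma 4(b), the cut points of a single window are spaced $\theta$ apart. Each row thus has at most two cut points in the interior of $I$ at distance less than $2\theta$ from a given end. At most $1+2(m+1)$ children meet each of the two end zones, which gives the first claim.

Let $J$ be inner. Then $I$ is longer than $\theta$, so all its windows are cut. In each row, the piece $W$ containing $J$ has length at most $\theta$. It therefore lies at distance greater than $\theta$ from both ends of the window, and is not among its first two or last two pieces. By Lemma 4(b), $W$ and both its neighbors have type $r_k$. These neighbors are $W\pm\theta$, and their heads are obtained from that of $W$ by adding $\mp r_k$.

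It follows that $J\pm\theta$ are children of $I$ with the signature of $J$, and with labels $(\delta\pm\theta,\,(u^i\mp r_k)_i)$. Repeat the translation in each direction until an outer child is reached. The labels obtained form an arithmetic progression, which proves the second claim. □

**Lemma 8.** (a) *The cells of level $k$ have at most $(m+1)(24m+25)$ distinct signatures.*

(b) *For fixed $k<L$ and $i\ge1$, the vector $u^i$ takes at most $56(m+1)+1$ values over all outer children of all level-$k$ cells.*

**Proof.** Let $v^*$ be an endpoint of a level-$k$ cell $I$. It is an endpoint of the window of some row $j$, so $\beta_j-v^*=w(p)$ for some $p\in Y_k$. Put $z^i=p^i(I)-p$. Since $0\le s^i(I,v^*)\le\Theta_k$, we have

$$
w(z^i)=\beta_i-\beta_j+s^i(I,v^*),\qquad z^i\in Z_k(\beta_i-\beta_j). \tag{7}
$$

(a) Take $v^*=v^-$. Then $p^i(I)=p_k(w(p)+\beta_i-\beta_j)$. So $z^i$ is the lightest $z\in Z_k(\beta_i-\beta_j)$ with $0\le h(p)+h(z)<N_k$. By (7), $j$ and $z^i$ determine $s^i(I,v^-)$. By Lemma 4(a), the type in row $i$ is determined by whether $h(p)+h(z^i)\ge h(f_k)$.

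For fixed $j$, the signature is thus determined by comparing the single number $h(p)$ with at most $3\cdot8(m+1)$ fixed thresholds. There are $m+1$ choices of $j$ and at most $24m+25$ outcomes for each.

(b) For an outer child $J$ of $I$, choose $v\in J$ and an endpoint $v^*$ of $I$ with $|v-v^*|\le2\theta_k$. Since

$$s^i(I,v^*)+(v-v^*)+w(u^i)=s^i(J,v)\in[0,\theta_k),$$

the weight $w(u^i)$ is within $3\theta_k$ of $-s^i(I,v^*)$. By (7), the latter number takes at most $8(m+1)$ values as $I$ and $v^*$ vary. By Lemma 4(b), all nonzero vectors $u^i$ lie in one coset of $\mathbb Zr_k$. At most seven points of this coset have weights in a given interval of length $6\theta_k$. □

### 4.3. The extended formulation

We build a layered directed graph, with parallel arcs allowed. It has a root and, for each level $k=0,\dots,L$, one node for each signature of that level. Every arc $e$ has a label $(\delta_e,u^1_e,\dots,u^m_e)$.

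The arc set $A_0$ has one arc for each level-$0$ cell $I$. It goes from the root to the signature of $I$, with $\delta_e=\min I$ and $u^i_e=p^i(I)$. For $1\le k\le L$, choose one cell $I$ for each signature of level $k-1$. For each outer child $J$ of $I$, the set $A_k$ has an arc from the signature of $I$ to that of $J$, carrying the label of $J$. Put $U^i_k=\{u^i_e:e\in A_k\}$.

Consider the following system in the variables $y,v,\lambda,\mu,\rho,c$, where $i=1,\dots,m$:

$$
\begin{aligned}
&\lambda\ge0\ \text{ is a unit flow from the root to the nodes of level }L,\\
&0\le\mu^i_{k,u}\le\sum_{e\in A_k:\,u^i_e=u}\lambda_e\qquad(1\le k\le L,\ u\in U^i_k),\\
&v=\sum_e\delta_e\lambda_e+\alpha_1\rho,\qquad\rho\ge0,\\
&y^i=\sum_{e\in A_0}\lambda_eu^i_e+\sum_{k=1}^L\sum_{u\in U^i_k}\mu^i_{k,u}\,u+c^i-\rho\,(1,0),\qquad c^i\in C .
\end{aligned}\tag{8}
$$

**Theorem 9.** *Let $\alpha_2\le\alpha_1$ be coprime positive integers and let $\beta\in\mathbb R^m$. The projection of (8) onto $(y,v)$ is $conv(Q^{m,2})$. The system has $O(m^3\log(2\alpha_2))$ variables and constraints. For rational $\beta$, it can be constructed in time polynomial in the encoding length of $(\alpha,\beta)$.*

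**Proof.** Let $\eta$ be the direction that adds $\alpha_1$ to $v$ and $-1$ to every $y^i_1$. Translation by $\eta$ maps $Q^{m,2}$ into itself, so $\eta$ is a recession direction of its convex hull.

Take a solution of (8). By the last observation we may assume $\rho=0$. Write $\lambda$ as a convex combination of paths $\Pi=(e_0,\dots,e_L)$ with coefficients $\omega_\Pi$. Let $\kappa^i_{k,u}\in[0,1]$ be the ratio of $\mu^i_{k,u}$ to its upper bound, or zero if that bound is zero.

Children depend only on signatures, so each path $\Pi$ is realized by a chain of cells $I_0\supseteq\dots\supseteq I_L$ with the labels of its arcs. Hence $v_\Pi=\sum_k\delta_{e_k}$ equals $\min I_L$, and

$$u^i_{e_0}=p_0(\beta_i-v_\Pi),\qquad u^i_{e_k}=p_k(\beta_i-v_\Pi)-p_{k-1}(\beta_i-v_\Pi)\quad(k\ge1).$$

By Lemma 5,

$$y^i_\Pi:=u^i_{e_0}+\sum_{k=1}^L\kappa^i_{k,u^i_{e_k}}u^i_{e_k}+c^i\ \in\ P(\beta_i-v_\Pi).$$

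For fixed $v$ the rows are independent, and the convex hull of a product is the product of the convex hulls. Thus $(y_\Pi,v_\Pi)\in conv(Q^{m,2})$. Finally, (8) gives $(y,v)=\sum_\Pi\omega_\Pi(y_\Pi,v_\Pi)$.

For the reverse inclusion, note that the projection of (8) is convex and has $\eta$ as a recession direction. It is also closed under increasing $v$: increase $\rho$, and add the same multiple of $(1,0)$ to every $c^i$. It therefore suffices to represent a point $(y,v)\in Q^{m,2}$ with $v<\alpha_1$.

Let $I_0\supseteq\dots\supseteq I_L$ be the cells containing $v$, and let $(\delta_k,(u^i_k)_i)$ be the label of $I_k$ as a child of $I_{k-1}$. By Lemma 5,

$$y^i=p^i(I_0)+\sum_{k=1}^L\kappa^i_ku^i_k+c^i,\qquad\kappa^i_k\in[0,1],\quad c^i\in C .$$

Put one unit of flow on the arc of $I_0$. For $k\ge1$, Lemma 7 expresses the label of $I_k$ as a convex combination of labels of at most two arcs from the signature of $I_{k-1}$ to that of $I_k$. Split the unit of flow between these arcs accordingly. Set $\rho=0$ and

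$$\mu^i_{k,u}=\kappa^i_k\sum_{e\in A_k:\,u^i_e=u}\lambda_e .$$

Then $\sum_u\mu^i_{k,u}u=\kappa^i_ku^i_k$ and $\sum_e\delta_e\lambda_e=\min I_L$. So $(y,\min I_L)$ belongs to the projection, and hence so does $(y,v)$.

By Lemmas 7 and 8, each level contributes $O(m^2)$ nodes, $O(m^3)$ arcs and $O(m^2)$ variables $\mu$. This gives the size bound.

By Lemma 7, every node is reachable from the root. We can therefore construct the graph level by level, keeping one cell per signature. The outer children of a cell are found from the $O(m)$ cut points nearest to its ends, which Lemma 4(b) provides by division with remainder. Each cell endpoint lies in $[0,\alpha_1]$ and differs from some $\beta_j$ by an integer. Each $p^i(I)$ has height less than $\alpha_1$ and weight within $\alpha_1$ of $\beta_i$. All numbers thus have polynomial length. □

The theorem also characterizes the valid inequalities in the original variables.

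**Corollary 10.** *Under the assumptions of Theorem 9, the inequality $\pi_0v+\sum_i\pi^i\cdot y^i\ge\pi^*$ is valid for $Q^{m,2}$ if and only if*

$$\pi^i_1\ge0,\quad\alpha_1\pi^i_2\ge\alpha_2\pi^i_1\quad(i=1,\dots,m),\qquad\alpha_1\pi_0\ge\sum_i\pi^i_1,$$

*and every path from the root to level $L$ has length at least $\pi^*$. Here an arc $e\in A_0$ has length $\pi_0\delta_e+\sum_i\pi^i\cdot u^i_e$, and any other arc has length $\pi_0\delta_e+\sum_i\min\{0,\pi^i\cdot u^i_e\}$. For rational data, linear optimization and separation over $conv(Q^{m,2})$ take polynomial time.*

**Proof.** Minimize the left-hand side over (8). The displayed conditions say that it is bounded below in $c$ and $\rho$. Minimizing over $\mu$ then leaves a shortest path problem with the stated lengths. For separation, fix $(y,v)$ in (8) and solve the resulting linear program. If it is infeasible, a Farkas certificate gives a violated valid inequality. □

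**Example 2.** Take $\alpha=(31,10)$ and $\beta=(89,59)$, as in Example 1 of [2]. Then $g_1=(1,-3)$, $f_2=(-9,28)$ and $L=2$. The points $p_k(89)$ are $(3,0)$, $(2,3)$ and $(-1,12)$.

The hull has facets involving both rows other than (2) and (3). With $\phi^1=9-3y^1_1-y^1_2$ and $\phi^2=6-3y^2_1-y^2_2$, one of them is

$$3v\ge28\phi^1+3\phi^2-9 .$$

Indeed, the rows imply $3v\ge31\phi^1-12$ and $3v\ge31\phi^2-9$. The first gives validity when $\phi^1\ge\phi^2+1$, and the second when $\phi^1\le\phi^2$. The points $(2,0,1,1,27)$, $(2,0,0,4,27)$, $(2,0,1,0,28)$, $(1,3,1,0,28)$ and $(1,0,0,0,59)$ are feasible, tight and affinely independent. □

## 5. Three or more integer variables per row

In this section, we show that Theorem 9 does not extend to any $n\ge3$.

**Theorem 11.** *Fix $n\ge3$. Let $c_0,c_1,\dots,c_r$ be positive integers with $c_0\le c_1+\dots+c_r$, and let*

$$X=\Big\{\xi\in\{0,1\}^r:\ \sum_{k=1}^rc_k\xi_k=c_0\Big\}.$$

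*In polynomial time one can construct a set $Q^{r+1,n}$ with integer data, and a valid inequality $\Phi\ge0$ for it, such that:*

(a) *every row has nonzero remainders and satisfies (1);*

(b) *the face of $conv(Q^{r+1,n})$ defined by $\Phi=0$ maps affinely onto $conv(X)$.*

**Proof.** Let $M=1+(c_1+\dots+c_r)\,c_1\cdots c_r$ and $R=8rM$. Then $M$ exceeds $c_1+\dots+c_r$ and is coprime to $c_1,\dots,c_r$. Put $c_{r+1}=0$, $a_1=1$ and $q_1=c_1+M$. For $k=1,\dots,r$, choose an integer $q_{k+1}\in[Rq_k,(R+M)q_k)$ with

$$q_{k+1}\equiv c_{k+1}\pmod M,\qquad a_kq_{k+1}\equiv-1\pmod{q_k},$$

and put $a_{k+1}=(1+a_kq_{k+1})/q_k$. The Chinese remainder theorem provides $q_{k+1}$, since by induction $q_k$ is coprime to both $M$ and $a_k$ for $k\le r$. All these numbers have polynomial length. Define

$$\alpha_1=q_{r+1},\qquad\alpha_2=a_{r+1},\qquad\alpha_3=\dots=\alpha_n=M,\qquad\theta_k=\alpha_2q_k-\alpha_1a_k\quad(1\le k\le r).$$

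Then $M$ divides $\alpha_1$, $\gcd(\alpha_2,M)=1$, and $\theta_k\equiv\alpha_2c_k\pmod M$. From $a_{l+1}q_l-a_lq_{l+1}=1$ we get $\theta_k=\alpha_1q_k\sum_{l=k}^r1/(q_lq_{l+1})$. Consequently

$$
\frac{\alpha_1}{q_{k+1}}\le\theta_k\le\frac{2\alpha_1}{q_{k+1}},\qquad
\frac{\alpha_1}{q_k\theta_k}\ge\frac R2,\qquad
\theta_k\ge\frac R2\,\theta_{k+1}\quad(k<r). \tag{9}
$$

Set $\beta_k=\theta_1+\dots+\theta_k$ for $k\le r$, and let $\beta_{r+1}$ be the remainder of $\alpha_2c_0$ modulo $M$.

We first prove (a). We have $1/q_1<\alpha_2/\alpha_1\le(1+2/q_2)/q_1<1$. Hence $\alpha_2>R\alpha_1/q_2\ge\max\{R,R\theta_1/2\}$. Since $\beta_k\le2\theta_1$ for $k\le r$ and $\beta_{r+1}<M$, it follows that $M$ and all $\beta_i$ are at most $\alpha_2/2$. Each $\beta_i$ is positive and is congruent modulo $M$ to $\alpha_2$ times an integer in $[1,M-1]$, so it is not divisible by $M$. Thus $\beta_i^{(2)}=\beta_i$, all remainders are nonzero, $\tau^i_2=1$, and $\tau^i_3M<\beta_i+M\le\alpha_2$. Also $\tau^i_j=1$ for $j\ge4$. This proves (a).

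For a feasible point, let $s_i\ge0$ be the slack of row $i$ and let $h_i=y^i_2$. Put $s_0=v$ and $h_0=0$. Let $G$ be the sum of the following nonnegative quantities: $s_r$, $s_{r+1}$, $y^{r+1}_2$, all $y^k_3$ with $k\le r$, and all $y^i_j$ with $j\ge4$. Define

$$D_k=\frac{h_k-h_{k-1}}{q_k}+\frac{s_{k-1}-s_k}{\theta_k}-1,\qquad\Phi=\sum_{k=1}^rD_k+(r+2)G .$$

Write $\sum_kD_k=T-T'-r$, where

$$T=\sum_{k=1}^r\Big(\frac{h_k}{q_k}+\frac{s_{k-1}}{\theta_k}\Big),\qquad
T'=\sum_{k=1}^r\Big(\frac{h_{k-1}}{q_k}+\frac{s_k}{\theta_k}\Big).$$

By (9), $q_k\ge Rq_{k-1}$ and $\theta_r\ge1$, we have $T'\le(2/R)T+s_r$. Therefore

$$\Phi\ge T/2-r+(r+1)G. \tag{10}$$

Consider a feasible point with integer $v$ and $\Phi\le0$. As $G$ is an integer, (10) gives $G=0$ and $T\le2r$. Then $T'\le4r/R<1$, and so $|D_k|<R/2$ for every $k$.

Let $z=(y^k_1-y^{k-1}_1,\,y^k_2-y^{k-1}_2)$, with $y^0=0$. Since $G=0$, we have $\alpha_1z_1+\alpha_2z_2=s_k-s_{k-1}+\theta_k$. Hence

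$$D_k=\frac{z_2}{q_k}-\frac{\alpha_1z_1+\alpha_2z_2}{\theta_k}=-\frac{\alpha_1}{q_k\theta_k}\,(q_kz_1+a_kz_2).$$

By (9), the integer $q_kz_1+a_kz_2$ must vanish. Thus $D_k=0$ for all $k$, and $\Phi=0$. Moreover $q_k$ divides $z_2$, so

$$\xi_k:=1-\frac{h_k-h_{k-1}}{q_k}=\frac{s_{k-1}-s_k}{\theta_k} \tag{11}$$

is an integer. The two expressions give $-T'\le\xi_k\le1+T'$, so $\xi_k\in\{0,1\}$. As $s_r=0$, we obtain $v=\sum_k\xi_k\theta_k$. Row $r+1$ reads $\alpha_1y^{r+1}_1+My^{r+1}_3+v=\beta_{r+1}$. It implies $\sum_kc_k\xi_k\equiv c_0\pmod M$, and hence $\xi\in X$.

If $v$ is not an integer, rounding it down preserves feasibility. It also strictly decreases $\Phi$, whose coefficient on $v$ is $2(r+2)$. So $\Phi>0$ at such points. We conclude that $\Phi\ge0$ is valid, and that (11) maps its tight points into $X$.

Conversely, given $\xi\in X$, set

$$v=\sum_k\xi_k\theta_k,\qquad y^k=\sum_{l\le k}(1-\xi_l)\,(-a_l,q_l,0,\dots,0)\quad(k\le r).$$

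Then $s_k=\sum_{l>k}\xi_l\theta_l\ge0$ for $0\le k\le r$, and every $D_k$ vanishes. Since $M$ divides both $\alpha_1$ and $\beta_{r+1}-v$, row $r+1$ can be satisfied with equality using only $y^{r+1}_1\in\mathbb Z$ and $y^{r+1}_3\in\mathbb Z_+$. The resulting point has $\Phi=0$ and maps to $\xi$. This proves (b). □

**Corollary 12.** *Fix $n\ge3$, and consider sets $Q^{m,n}$ with integer data whose rows have nonzero remainders and satisfy (1). Linear optimization over these sets is NP-hard. For infinitely many $m$, there is such a set, of encoding length polynomial in $m$, for which every extended formulation of the convex hull has $2^{\Omega(m/\log m)}$ inequalities.*

**Proof.** The minimum of $\Phi$ is zero if and only if $X\ne\emptyset$, and deciding this is the subset sum problem.

Göös, Jain and Watson [17, Theorem 1 and the comment following it] give a family of bounded-degree graphs on $\nu$ nodes whose stable set polytopes require extended formulations with $2^{\Omega(\nu/\log\nu)}$ inequalities. We apply the usual digit encoding (see also [18]). Write $x_a+x'_a=1$ for each node $a$ and $x_a+x_b+x'_{ab}=1$ for each edge $ab$, in binary variables. Multiply the $l$th equation by $4^l$ and add. No carries occur, so the resulting equation is equivalent to the system. It defines a set $X$ with $r=O(\nu)$ whose convex hull projects onto the stable set polytope. Theorem 11(b) completes the proof. □

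**Remark 1.** Omit row $r+1$ and all variables $y^i_j$ with $j\ge3$ from the construction, and take $G=s_r$. The same proof gives a face of $conv(Q^{r,2})$ that is an affine $r$-cube. Its vertices have the $2^r$ distinct values $v=\sum_k\xi_k\theta_k$. Thus a disjunction over the values of $v$ at the vertices would have exponential size, although (8) is polynomial. □

## 6. Concluding remarks

For rows with nonzero remainders, Theorem 3 settles the validity and the face dimensions of the mixed $n$-step MIR inequalities. Theorem 9 and Corollary 12 locate the limit of compact descriptions for rational data. The convex hull of the $n$-mixing set has a polynomial-size extended formulation for $n\le2$, and in general has none for any fixed $n\ge3$, even under the $n$-step MIR conditions.

Corollary 10 tests validity by a shortest path computation, but it does not list the facets of $conv(Q^{m,2})$ in closed form. The lower bounds use large coefficients that do not form a divisible chain, so they do not address the divisible case. We have not tested the formulation computationally.

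## Appendix

**Proof of Lemma 2.** Drop the index $i$. Define $\psi_0=0$ and

$$\psi_j+1=\tau_j(\psi_{j-1}+1)-y_j,\qquad j=1,\dots,n .$$

The map $y\mapsto\psi=(\psi_1,\dots,\psi_n)$ is an affine bijection of both $\mathbb R^n$ and $\mathbb Z^n$, and $\psi_n=\phi(y)-1$. The constraints $y_j\ge0$ become

$$\psi_j+1\le\tau_j(\psi_{j-1}+1),\qquad j=2,\dots,n, \tag{A.1}$$

where $\tau_j\ge1$. Since $\beta=\gamma+\sum_j\alpha_j(\tau_j-1)$, we have

$$\beta-\alpha\cdot y=\gamma+\sum_{j=1}^n\alpha_j(\psi_j-\tau_j\psi_{j-1})=\gamma+\alpha_n\psi_n+\sum_{j<n}(\alpha_j-\tau_{j+1}\alpha_{j+1})\psi_j. \tag{A.2}$$

Let $\chi^j=e_{l(j)}+\dots+e_j$, and define $x$ by $\psi=\sum_jx_j\chi^j$. Explicitly, $x_j=\psi_j-\psi_{j+1}$ if $j<n$ and $\tau_{j+1}=1$, and $x_j=\psi_j$ otherwise. In particular, $x$ is integral when $y$ is. At $\psi=\chi^j$, the last sum in (A.2) telescopes to $\varepsilon_j$. This proves (a).

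If $\psi$ is integral, satisfies (A.1) and has $\psi_n\ge0$, backward induction gives $\psi\ge0$. Also, (A.1) gives $\psi_{j+1}\le\psi_j$ whenever $\tau_{j+1}=1$. This proves (b).

The vector $0$ satisfies (A.1). So does $\chi^j$, because $l(j)=1$ or $\tau_{l(j)}\ge2$. This proves (c).

For (d) we use the points of [2, Definition 4], namely $y=(\tau_1-1,\dots,\tau_{t-1}-1,\tau_t,0,\dots,0)$ for $t=1,\dots,n$. They satisfy $\alpha\cdot y-\beta=\tau_t\alpha_t-\beta^{(t-1)}\ge0$. They correspond to $\psi=-(e_t+\dots+e_n)$, so they are affinely independent and have $\phi=0$. □

**Proof of Lemma 4.** Write $f=f_k$ and $g=g_k$.

(a) For $y\in Y_k$, we have $y+f\in Y_k$ exactly when $h(y)<-h(g)$, and $y+g\in Y_k$ exactly when $h(y)\ge-h(g)$. Let $y'\in Y_k$ satisfy $y'\ne y$ and $w(y')\ge w(y)$, and write $y'-y=af+bg$ with integers $a,b$. If $ab<0$, then $|h(y'-y)|\ge N_k$, which is impossible. Hence $a,b\ge0$ and $w(y')>w(y)$.

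If $y+g\notin Y_k$, then $a\ge1$, since otherwise $h(y')<0$. If $y+f\notin Y_k$, then $b\ge1$, since otherwise $h(y')\ge N_k$. So the successor of $y$ is whichever of $y+f$ and $y+g$ lies in $Y_k$. Its height is at least $h(f)$ in the first case, and less than $N_k+h(g)=h(f)$ in the second.

(b) By the proof of (a), two points of $Y_{k+1}$ that differ by $f_{k+1}$ or $g_{k+1}$ are consecutive. This covers the tiles of type $r_k$. For the others, it suffices to check that the stated cut points lie in $Y_{k+1}$.

If $r_k=f$ and the tail is $\ell$, the cut points are $\ell+jf$ for $1\le j\le t_k$. Their heights are nonnegative and less than $N_k+t_kh(f)=N_{k+1}$. If $r_k=g$ and the head is $p$, they are $p-jg$ for $1\le j\le t_k$. Their heights are nonnegative and less than $N_k-t_kh(g)=N_{k+1}$.

(c) Let $H=\max\{h(f),|h(g)|\}$. One of the two basis vectors has absolute height $H$, and the other has weight $\Theta_k$. For $k=0$ this follows from $\alpha_2\le\alpha_1$. For $k\ge1$, the newly created vector has weight at most $w(r_{k-1})$ and absolute height at least $|h(r_{k-1})|$.

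Consequently, every nonzero integer vector $z=af+bg$ has $|h(z)|\ge H$ or $|w(z)|\ge\Theta_k$. We have just covered the case $ab=0$. If $ab<0$, then $|h(z)|\ge N_k\ge H$, and if $ab>0$, then $|w(z)|\ge\Theta_k$.

Since $N_k\le2H$, the heights in $Z_k(c)$ are covered by four half-open intervals of length $H$. The weights are covered by two intervals of length $\Theta_k/2$. Each of the eight resulting boxes contains at most one integer point. □
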